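# A Short Proof that Planted Partitions Can Be Found in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty and Long's algorithm Subsquare recovers every sufficiently large cluster of a planted partition in nearly linear time. We give a short proof of its guarantee, using one lemma about the graph, one about the samples, and an induction that covers both passes of the algorithm. One constant in the published statement needs an arbitrarily small change, and we show that the statement is false without it. The lemma about the graph also suffices, by itself, to obtain the same kind of guarantee from a three-step deterministic algorithm that has no parameters and takes $O(n+m)$ time on $n$ vertices and $m$ edges.

## 1. Introduction

The purpose of this paper is to give a brief and complete explanation of why large clusters can be found quickly in a noisy similarity graph. In applications such as duplicate detection, the clusters are numerous and their sizes are unequal and unknown. One wants to recover the large ones exactly, whatever happens to the rest.

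In the planted partition model, a pair of vertices is joined with probability $p$ if it lies within a cluster, and with probability $q$ otherwise. The main theorem of Bshouty and Long (2010) says that, for $p\ge 1/2$, Subsquare recovers all clusters of size $\Omega(\max\{qn,\log(n/\delta)\})$ with probability $1-\delta$. Their proof, the only one we know of, has six lemmas. It alternates between the randomness of the graph and that of the algorithm, and argues separately about the two passes.

We keep their idea of following the label of the first vertex of a cluster as it spreads along paths of length two. Two observations shorten the rest.

- A common neighbor of vertices from different clusters is joined to one of them by an edge between clusters. Counting such edges gives a gap in the sizes of common neighborhoods, and after that the graph can be held fixed.
- Because the vertices are ordered at random, the candidates that a vertex examines form, given their number, a uniformly random subset of its neighbors. This holds in both passes, so one calculation and one induction serve for both.

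The second observation also supplies a step missing from their Lemma 9, whose proof does not invoke the random order. In an unfavorable order, almost all the earlier neighbors of a vertex can lie outside its cluster.

If any fast algorithm will do, there is an even shorter route. The gap allows whole clusters to be peeled off, starting each time from a vertex of largest degree. This needs no sampling, and it improves the time bound from $O(n\log^3 n+m\log n)$ in expectation to $O(n+m)$ in the worst case.

Clustering by common neighbors is an old idea. Dyer and Frieze (1989) used it for planted bisection, and Bansal, Blum and Chawla (2004) for correlation clustering with random noise. Chen and Xu (2016) analyzed it for clusters of equal, known size. Gösgens and Dreveton (2025) allow unequal sizes, but assume $q=o(n^{-4/5})$, and their time bound involves the sum of the squared degrees.

Ailon, Chen and Xu (2013) and Mukherjee, Peng and Zhang (2023) peel off large clusters in the presence of small ones, using convex programming and the singular value decomposition, respectively. The closest relative of our peeling rule is due to Gupta, Roughgarden and Seshadhri (2014). They repeatedly extract a dense set around a vertex of maximum degree, in time proportional to the number of paths of length two. Scanning such paths in decreasing order of degree goes back to Chiba and Nishizeki (1985).

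## 2. The Problem and Results

### 2.1. Planted partition model

A set $V$ of $n$ vertices is partitioned arbitrarily into *clusters*. In a *$(p,q)$-clustered graph* $G$, each pair of distinct vertices is an edge independently, with probability $p$ if the two share a cluster and $q$ otherwise. Edges between different clusters are called *noisy*.

We write $C(v)$, $N(v)$ and $d(v)$ for the cluster, neighborhood and degree of $v$, and $m$ for the number of edges. The graph is given by adjacency lists. Logarithms are natural.

### 2.2. The Algorithms

Figure 1 restates Subsquare, whose parameters are $c_0$, $c_1$ and $\delta$. Put
$$k=c_0\log(n/\delta),\qquad \tau=c_1\log(n/\delta).$$
A *sample* of a set $T$ keeps each element independently with probability $\min\{1,k/|T|\}$. Every sample uses fresh randomness. A vertex holds its label until that label is overwritten.

> Order $V$ uniformly at random and go through this order twice. On each *turn* of a vertex $v$:
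>
> 1. If $d(v)<k$, give $v$ a new label and end the turn.
> 2. Let $T$ be the set of labeled neighbors of $v$. Draw a sample $R$ of $T$ and a sample $S$ of $N(v)$.
> 3. For each $w\in R$ with $d(w)\ge k$, draw a sample $S_w$ of $N(w)$, and *accept* $w$ if $|S\cap N(w)|\ge\tau$ and $|S_w\cap N(v)|\ge\tau$.
> 4. If no vertex is accepted, give $v$ a new label. Otherwise, find the earliest vertex in the order that has the same label as some accepted vertex, and copy its label to $v$.
>
> Output the partition of $V$ by labels.

*Figure 1. Subsquare (Bshouty & Long, 2010).*

Figure 2 gives the deterministic alternative. Degrees and neighborhoods always refer to the input graph.

> Set $W=V$. While $W$ contains a vertex of positive degree:
>
> 1. Choose $v\in W$ of largest degree, and put $d=d(v)$.
> 2. Let $U=\{u\in W: |N(u)\cap N(v)\cap W|\ge d/8\}$.
> 3. If $|U|<d/8$, leave the loop. Otherwise output $U$ and remove it from $W$.
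>
> Output the remaining vertices as singletons.

*Figure 2. Peel.*

### 2.3. Main results

An algorithm *recovers* a cluster if that cluster is a cell of the output partition. Throughout, $n\ge16$, $0<\delta<1$, $p\in[1/2,1]$ and $q\in[0,1]$.

**Theorem 1.** *Fix $\gamma\in[1/4,1/2)$, and let $c$ be sufficiently large in terms of $\gamma$ alone. Run Subsquare on a $(p,q)$-clustered graph with $c_0=\gamma c$ and any $c_1\in[c_0/16,c_0/8]$, for example $c_1=c/2^5$. With probability at least $1-\delta$, it recovers every cluster $C$ with*
$$|C|\ge c\max\{qn,\log(n/\delta)\}.\tag{1}$$

This is Theorem 1 of Bshouty and Long, except that they print $c_0=c/2$. Section 4 shows that this endpoint fails. Our statement provides either of two repairs. One can lower their $c_0$ by an arbitrarily small fraction, or keep both of their parameters and raise the threshold (1) by an arbitrarily small fraction.

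For completeness we also prove their time bound.

**Theorem 2.** *Subsquare can be implemented in expected time $O(n\log^2(n/\delta)\log n+m\log n)$.*

**Theorem 3.** *Peel takes $O(n+m)$ time on every graph. There is an absolute constant $c'$ such that, on a $(p,q)$-clustered graph, with probability at least $1-\delta$ it recovers every cluster of size at least $c'\max\{qn,\log(n/\delta)\}$.*

## 3. The analysis

Call a cluster *large* if it satisfies (1). Set
$$\varepsilon=(1/2-\gamma)/100\le 1/400,\qquad \eta=2(\delta/n)^3,$$
and take $c\ge36/\varepsilon^2$, so that $\varepsilon^2k/3\ge3\log(n/\delta)$.

Our only outside tool is the Chernoff bound (Janson et al., 2000, Theorems 2.1 and 2.8). If $X$ is a sum of independent indicators and $\mathbf EX\le s$, then
$$\Pr(|X-\mathbf EX|\ge\varepsilon s)\le 2e^{-\varepsilon^2s/3}.\tag{2}$$
When $s\ge k$, the right side is at most $\eta$.

**Lemma 4 (the graph).** *With probability at least $1-2n^2\eta$, the following hold for every large cluster $C$ and every $v\in C$:*

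*(a) no vertex of $G$ has more than $|C|/200$ noisy edges;*

*(b) $d(v)\ge\gamma|C|\ge k$;*

*(c) $|N(v)\cap N(u)\cap C|\ge d(v)/6$ for every $u\in C$;*

*(d) $|N(v)\cap N(u)|\le d(v)/25$ for every $u\notin C$.*

**Proof:** Let $s=|C|$. By (1), $s\ge k$ and $\varepsilon s\ge\max\{1,qn\}$. Apply (2) to the following counts, of which there are at most $2n^2$ over all clusters.

| Count | Mean | Resulting bound |
|---|---|---|
| noisy edges at a vertex of $G$ | $\le qn\le\varepsilon s$ | $\le2\varepsilon s\le s/200$ |
| neighbors in $C$ of a vertex of $C$ | $\ge(s-1)/2$ | $\ge(1/2-2\varepsilon)s\ge\gamma s$ |
| common neighbors in $C$ of two vertices of $C$ | $\ge(s-2)/4$ | $\ge(1/4-2\varepsilon)s\ge s/5$ |

This gives (a) and (b). It also gives (c), including the case $u=v$, because $d(v)\le s+s/200\le6s/5$. In (d), each common neighbor is joined to $u$ or to $v$ by a noisy edge, so there are at most $s/100\le d(v)/25$ of them. ■

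**Lemma 5 (the samples).** *Fix a graph satisfying (a)–(d). With probability at least $1-6n^2\eta$, the following hold for every large cluster $C$ on every turn of every vertex $v$:*

*(i) if $w\in R$ and at least one of $v,w$ is in $C$, then $w$ is accepted exactly when both are in $C$;*

*(ii) if $v\in C$ and $|T|\ge k$, then $R$ meets $N(u)\cap C$ for every $u\in C$.*

**Proof:** (i) Condition on the order and on the sets $R$. Step 3 computes at most $4n^2$ counts in all, each binomial with mean at most $k$. By (2), except with probability $4n^2\eta$, all are within $k/400$ of their means. Recall that $k/16\le\tau\le k/8$.

If $v,w\in C$, then $d(w)\ge k$ by (b) and both means are at least $k/6$ by (c), so $w$ is accepted. If just one of $v,w$ is in $C$, the count that samples its neighborhood has mean at most $k/25$ by (d), so $w$ is not accepted.

(ii) Fix a turn of $v\in C$ and a vertex $u\in C$, and condition only on $|T|=r\ge k$. In the first pass $T$ consists of the neighbors that precede $v$, and in the second $T=N(v)$. Either way, $T$ is a uniformly random $r$-subset of $N(v)$. Thus $|R|$ is binomial with parameters $r$ and $k/r$, and, given its size, $R$ is a uniformly random subset of $N(v)$. By (c), it misses $N(u)\cap C$ with probability at most
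$$\mathbf E\,(5/6)^{|R|}=\Big(1-\frac{k}{6r}\Big)^r\le e^{-k/6}\le\eta.$$
There are at most $2n^2$ choices of the turn and $u$. ■

**Proof of Theorem 1:** The conclusions of both lemmas hold except with probability $8n^2\eta=16\delta^3/n\le\delta$. Assume that they do, and fix a large cluster $C$.

A vertex always receives either a new label or the label of a vertex it has accepted. So, by (i), no label is ever shared between $C$ and $V\setminus C$.

Let $h$ be the earliest vertex of $C$, let $\ell$ be the label it receives on its first turn, and let $H=\{h\}\cup(N(h)\cap C)$. It suffices to prove the following claim, since it implies that the vertices finally labeled $\ell$ are exactly those of $C$.

> *Every turn of a vertex of $H$, and every second turn of a vertex of $C$, assigns the label $\ell$.*

We use induction on time, starting from the first turn of $h$. Consider a later turn covered by the claim, belonging to $v$. By induction, all labeled vertices of $H$, including $h$, have label $\ell$. By (b), the turn continues past Step 1.

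The set $R$ meets $H$. If $|T|\ge k$, this is (ii) with $u=h$. Otherwise $|T|<k\le d(v)$, so this is the first turn of $v$. Then $v\in H\setminus\{h\}$, and $h\in T=R$.

A vertex of $R\cap H$ has label $\ell$ and is accepted, by (i). Hence $h$ is among the vertices considered in Step 4. All of those vertices lie in $C$, so $h$ is the earliest, and $v$ receives $\ell$. ■

The running time is bounded by the same accounting as in the original paper.

**Proof of Theorem 2:** Sort the adjacency lists in $O(n+m\log n)$ time, so that an adjacency query costs $O(\log n)$. Keep each label class in a balanced tree keyed by the random order, so that moving a vertex or finding the earliest member also costs $O(\log n)$.

A turn of $v$ spends $O(1+d(v))$ time forming $T$, $R$ and $S$. The expected size of $R$ is at most $k$. Given $R$, each of its members requires $O(k)$ expected steps to draw $S_w$, by generating the geometric gaps between selected entries, and $O(k)$ expected adjacency queries. Summing over the $2n$ turns gives $O(nk^2\log n+m\log n)$. ■

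The analysis of Peel uses Lemma 4 alone.

**Proof of Theorem 3:** Take $\gamma=1/4$ and $c'=5c$, and assume (a)–(d), which fail with probability at most $2n^2\eta\le\delta$. Suppose that $W$ is a union of clusters, as it is initially, and that it contains a cluster $C$ of size at least $5c\max\{qn,\log(n/\delta)\}$.

By (b) and the choice of $v$, we have $d\ge|C|/4$. By (a),
$$|C(v)|\ge |C|/4-|C|/200\ge|C|/5,$$
so $C(v)$ is large. Applying (c) and (d) to $C(v)$ gives $U=C(v)$ and $|U|\ge d/6$. The round therefore outputs a cluster, and $W$ remains a union of clusters. This continues until every such $C$ has been output.

For the time bound, let $G$ be any graph. One bucket sort by degree allows all the choices in Step 1 to be made in $O(n+m)$ time. To find $U$, scan the adjacency lists of the vertices in $N(v)\cap W$, count how often each vertex occurs, and then reset the counters that were touched. There are at most $d$ lists, each of length at most $d$, so this costs $O(d^2)$. It also costs $O(n+m)$, which is the bound we use for the last round.

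Every other round removes a set $U$ of at least $d/8$ vertices, each of degree at least $d/8$. Hence
$$d^2\le64\sum_{u\in U}d(u).$$
The removed sets are disjoint, so these rounds cost $O(m)$ in total. ■

## 4. A lower bound

The restriction $\gamma<1/2$ in Theorem 1 is forced by Step 1 of Subsquare.

**Theorem 6.** *Fix $c>0$, $c_1>0$ and $0<\delta<1/2$, and set $c_0=c/2$. For all sufficiently large $n$, there is a partition with a cluster satisfying (1) that Subsquare, run on a $(1/2,0)$-clustered graph, fails to recover with probability at least $1/2$.*

**Proof:** Let $s=\lceil c\log(n/\delta)\rceil$, and take $n$ large enough that $2\le s\le n/2$. Use two clusters, $C$ of size $s$ and its complement. Since $q=0$, the cluster $C$ satisfies (1).

Fix $v\in C$. Its degree is binomial with parameters $s-1$ and $1/2$, so with probability at least $1/2$,
$$d(v)\le(s-1)/2<(c/2)\log(n/\delta)=k.$$
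In that case $v$ receives a new label on each of its turns. It is never accepted, so no other vertex acquires its label. Thus $\{v\}$ is an output cell, and $C$ is not. ■

The published statement also assumes that $m$ exceeds a constant. This does not exclude the example, because the complement of $C$ contains $\Omega(n^2)$ edges with probability tending to one.
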